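# The Sharp Cutoff for Bethe Hessian Outliers at Fixed Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far below zero a Bethe Hessian eigenvalue must lie before it can be trusted to be informative. Consider a stochastic block model with fixed parameters and common expected degree $d>1$. For all fixed $k$ and $L$, we show that the Bethe Hessian at either parameter $\pm\sqrt d$ has at least $k$ eigenvalues below $-Ln^{-2/3}$ with probability bounded away from zero. Hence the negative eigenvalues do not consistently count the informative directions in any such model. We also prove a matching bound. If no planted eigenvalue lies exactly at the Kesten–Stigum threshold, a deterministic cutoff $-\varepsilon_n\to0$ isolates the informative outliers with high probability if and only if $n^{2/3}\varepsilon_n\to\infty$. The cutoffs previously justified at fixed degree were negative powers of $\log n$.

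## 1 Introduction

A spectral algorithm must first decide which eigenvectors to keep. For sparse graphs, Saade, Krzakala and Zdeborová [11] proposed a simple rule. Given the adjacency matrix $A$ and degree matrix $D$, form the Bethe Hessian
$$H(t,G):=(t^2-1)I+D-tA$$
at $t=\pm\sqrt d$, and keep the eigenvectors whose eigenvalues are negative. They predicted that in the stochastic block model these correspond exactly to the planted directions above the Kesten–Stigum threshold.

The rigorous results at fixed degree use a margin: they keep only the eigenvalues below $-\varepsilon$. Building on [2], Stephan and Zhu [12] proved that these have the predicted number when $d\ge2$. Dong and McKenzie extended the count to all $d>1$ [3], and then located these outliers and proved that their eigenvectors achieve weak recovery [4]. In [3, 12] the margin may decay like a negative power of $\log n$.

Whether a margin is needed was left unproved. In [3, footnote 1], Dong and McKenzie report simulations suggesting that the bulk contributes an extra negative eigenvalue with nonvanishing probability. We prove this and find the exact size of the margin.

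**Theorem 1.1 (Informal).** *Fix a block model with common expected degree $d>1$. With probability bounded away from zero, the Bethe Hessian has more negative eigenvalues than any prescribed number. If no planted eigenvalue equals $\pm\sqrt d$, then a margin $\varepsilon_n\to0$ removes the spurious ones with high probability exactly when $\varepsilon_n\gg n^{-2/3}$.*

This is the scale of the Tracy–Widom law, which Huang, McKenzie and Yau established for random regular graphs [8]. In our setting the degrees are random and unbounded, so the Green's function of the local limit is itself random. We do not identify a limit law.

To produce spurious eigenvalues, we construct test vectors with Rayleigh quotient $O(\ell^{-2})$ from self-avoiding paths of length at most $\ell$. These vectors barely change when a small multiple of $n/\ell$ edges is resampled. Among that many random edges, one can hide about $\sqrt{n/\ell}$ further edges at a bounded cost in probability. If each of these is aligned with a test vector, the Rayleigh quotient drops by about $(n\ell)^{-1/2}$. The gain is comparable to $\ell^{-2}$ when $\ell\asymp n^{1/3}$.

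For the matching bound, we insert the edges one at a time into a positive definite matrix and follow its inverse. The matrix starts with a diagonal shift $\eta\asymp n^{-1/3}$. We decrease the shift at the rate that cancels the leading drift of the inverse. When all edges are present, the shift has fallen to $O(\eta^2)$.

Several ingredients have a history. Self-avoiding paths were used for community detection in [9, 7], and slowly varying radial weights are standard in Alon–Boppana bounds [10]. Our count of long paths uses a reduction to diagrams in the spirit of Feldheim and Sodin [5]. The moving shift is a form of the method of characteristics [1, 13]. Henheik and Knowles [6] use a flow of Erdős–Rényi graphs to prove a local law for the adjacency matrix.

## 2 Main Results

### 2.1 The Stochastic Block Model

Fix a symmetric nonnegative $r\times r$ matrix $P$ and a positive probability vector $\pi$. A labeling $\sigma$ divides $[n]$ into communities $V_a$ of sizes $\pi_an$. Let $p$ be the $n\times n$ matrix with entries $p_{uv}=P_{\sigma(u)\sigma(v)}/n$. The graph $G=G_n$ contains each pair $uv$, $u\ne v$, independently with probability $p_{uv}$. As in [4], we assume throughout that
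$$\sum_bP_{ab}\pi_b=d>1\qquad\text{for all }a. \tag{2.1}$$

### 2.2 Informative eigenvalues

Let $\mu_1,\dots,\mu_r$ be the eigenvalues of $Q=P\operatorname{diag}(\pi)$. Then $p=\Phi\operatorname{diag}(\mu_i)\Phi^{\mathsf T}$ for an $n\times r$ matrix $\Phi$ with orthonormal columns. Fix $t_0\in\{\sqrt d,-\sqrt d\}$ and set
$$z:=1/t_0,\qquad r_0:=\#\{i:z\mu_i>1\},\qquad r_*:=\#\{i:z\mu_i\ge1\}.$$
Thus $r_0$ counts the informative eigenvalues with the sign of $t_0$.

We write $\lambda_k$ for the $k$th smallest eigenvalue of a matrix, and $N_\varepsilon$ for the number of eigenvalues of $H(t_0,G_n)$ below $-\varepsilon$. By [3, Theorem 2.1],
$$\mathbb P(N_\varepsilon=r_0)\to1\quad\text{for every sufficiently small fixed }\varepsilon>0. \tag{2.2}$$
These $r_0$ eigenvalues are the outliers studied in [4].

### 2.3 Our result

**Theorem 2.1 (Spurious eigenvalues).** *For every $k\geq 1$ there are $C,\delta_0>0$, depending only on $P,\pi,k$, such that for all large $n$ and all $0\le\delta\le\delta_0$,*
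$$\mathbb P\Big(\lambda_k(H(t,G_n))<-\delta\ \text{ for all real } t \text{ with }|t-t_0|\le\sqrt\delta\Big)\ge \exp\big(-C(1+n\delta^{3/2})\big).$$

**Theorem 2.2 (The edge of the bulk).** *For every fixed $k>r_*$, the sequence $n^{2/3}\lambda_k(H(t_0,G_n))$ is tight.*

**Corollary 2.3 (Sharp cutoff).** *Suppose $t_0$ is not an eigenvalue of $Q$, and let $\varepsilon_n\ge0$ be deterministic with $\varepsilon_n\to0$. Then*
$$\mathbb P(N_{\varepsilon_n}=r_0)\to1\quad\Longleftrightarrow\quad n^{2/3}\varepsilon_n\to\infty .$$
*The forward implication holds without the assumption on $t_0$.*

**Remark 2.4.** The empirical mean degree is $\hat d=d+O_{\mathbb P}(n^{-1/2})$. By the uniformity in $t$ in Theorem 2.1, the forward implication also holds at the parameters $\pm\sqrt{\hat d}$. The reverse implication is proved only at $\pm\sqrt d$.

Sections 3 and 4 construct the test vectors, and Section 5 proves Theorem 2.1. Section 6 bounds the spectrum from below. Section 7 deduces Theorem 2.2 and Corollary 2.3.

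## 3 Self-avoiding paths

In Sections 3–5, $n$ is large and $\ell$ is an integer with $3\le\ell\le n^{1/3}$. The constants $C,c>0$ do not depend on $n$ or $\ell$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

A *path* is a sequence $\gamma=(\gamma_0,\dots,\gamma_j)$ of distinct vertices with length $|\gamma|=j\in[1,\ell]$. Let $g\in\mathbb R^n$ be a standard Gaussian vector independent of $G$, and put
$$\bar A_e:=A_e-p_e,\qquad Z_\gamma:=z^{j}g_{\gamma_j}\prod_{e\in\gamma}\bar A_e .$$
A path is determined by its edge set and its final vertex, so the $Z_\gamma$ are orthogonal. The matrix $p$ has row sums $d$ and entries at most $C/n$. Summing over paths of one given length therefore gives
$$\sum_\gamma\mathbb EZ_\gamma^2\le\begin{cases}1&\text{if the vertex at one position is prescribed,}\\ C/n&\text{if the vertices at two positions are prescribed.}\end{cases} \tag{3.1}$$

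For a quadruple of paths $(\gamma^1,\dots,\gamma^4)$, let $m(e)$ be the number of them containing $e$. Its *weight* is $\prod_e p_ed^{-m(e)/2}$, where the product is over the edges of their union.

Call the quadruple *admissible* if the union is connected, each of its edges has $m(e)\ge2$, and the four final vertices are equal in pairs. If the union is connected, then $|\mathbb E\prod_iZ_{\gamma^i}|$ is at most three times the weight, and it vanishes unless the quadruple is admissible.

**Lemma 3.1.** *The total weight of the admissible quadruples in each of the following families is bounded as stated.*

1. *All four paths have the same starting vertex: at most $Cn\ell^2$.*
2. *For some $u\ne v$, the paths $\gamma^1,\gamma^2$ start at $u$ and visit $v$, and $\gamma^3,\gamma^4$ start at $v$: at most $Cn\ell^3$.*
3. *There are at most two distinct starting vertices: at most $Cn\ell^5$.*

*Proof.* Degrees refer to the union of the four paths. A *terminal* is a starting or final vertex. A *node* is a terminal or a vertex of degree at least three. The nodes cut the union into chains, and all edges of a chain belong to the same paths.

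Suppose there are $N$ nodes and $M$ chains. Connectivity gives $N\le M+1$. Every degree is at most four because $m(e)\ge2$, so $M\le2N$. Let $\theta=1$ if some $m(e)\ge3$, and let $\theta=0$ otherwise. Define the *index* of the quadruple to be
$$\sum_{v\text{ terminal}}(3-\deg v)-\theta .$$
We claim that, for each fixed $\kappa$, the admissible quadruples of index at most $\kappa$ have total weight at most $Cn\ell^{\kappa-3}$.

Fix $N,M,\theta$. Number the nodes and the chains, which can be done in $N!M!$ ways. The numbered quadruple is determined by the following data:

- the vertices serving as nodes, with at most $n^N$ choices;
- the four starting nodes, with at most $N^4$ choices;
- the two ends of each chain and the set of paths using it, with at most $(16N^2)^M$ choices;
- the lengths and interior vertices of the chains.

Summing over the interior of a chain of length $j$ and multiplicity $m$ gives weight at most $(C/n)d^{-(m-2)j/2}$. The lengths add up to at most $2\ell$, so there are at most $(2\ell)^M/M!$ choices for them. When $\theta=1$, the sum over one length is geometric, and this factor improves to $C(2\ell)^{M-1}/(M-1)!$.

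Since $N^{2M}\le C^M(M!)^2$, the total weight for these $N,M,\theta$ is at most
$$\frac{C^M}{N!}\,n^{N-M}\ell^{M-\theta}\le\frac{C^{2N}}{N!}\,n\,\ell^{3N-2M-\theta-3}.$$
Here we used $M-N+1\ge0$ and $\ell^3\le n$. Now $3N-2M-\theta=\sum_{\text{nodes}}(3-\deg v)-\theta$ is at most the index. Summing over $N$, $M\le 2N$ and $\theta$ proves the claim.

There are at most two final vertices, and each terminal contributes at most $2$ to the index. Thus the index is at most $8$ in family 3.

In family 1, either the starting vertex has degree at least two, or its only edge has multiplicity four. So the index is at most $5$.

In family 2, if $v$ is a final vertex, there are at most three terminals. Otherwise $\deg v\ge2$ and the multiplicities at $v$ add up to six, so $\deg v=3$ or $\theta=1$. In all cases the index is at most $6$. ∎

## 4 Test vectors

Let $c_j:=\ell^{-3/2}\max\{0,\min(j-1,\ell-j)\}$. Then $c_1=0$, and $c_j=0$ for $j\ge\ell$. Moreover
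$$c_j\le\ell^{-1/2},\qquad |c_{j+1}-c_j|\le\ell^{-3/2},\qquad c\le\textstyle\sum_jc_j^2\le1.$$
For $u\ne v$, define
$$f_{uv}:=z\sum_{\gamma_0=v,\ u\notin\gamma}c_{|\gamma|+1}Z_\gamma,\qquad y_u:=\sum_{v\neq u}A_{uv}f_{uv},\qquad x_u:=\sum_{v\ne u}\bar A_{uv}f_{uv}=\sum_{\gamma_0=u}c_{|\gamma|}Z_\gamma .$$
The test vector is $y$. Its centered version $x$ is more convenient for moment estimates.

**Lemma 4.1.** *We have $c\le\mathbb Ex_u^2\le1$, $\ \mathbb E(y_u-x_u)^2\le C/n$ and $\sum_u\mathbb Ex_u^4\le Cn$. For every $S\subseteq[n]$, we have $\operatorname{Var}\sum_{u\in S}x_u^2\le Cn\ell^3$.*

*Proof.* Choose the vertices of a path successively. The paths of length $j$ from $u$ satisfy $\sum\mathbb EZ_\gamma^2\ge(1-C\ell/n)^j\ge1/2$. Together with (3.1), this proves the first claim. The second holds because $y_u-x_u=\sum_{v\neq u}p_{uv}f_{uv}$ is an orthogonal sum. The third follows from Lemma 3.1(1).

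Expand the variance into covariances of $Z_{\gamma^1}Z_{\gamma^2}$ and $Z_{\gamma^3}Z_{\gamma^4}$. These vanish if the union is disconnected. In the remaining terms the subtracted products of expectations are nonnegative, so we may drop them and apply Lemma 3.1(3). ∎

**Proposition 4.2.** *If $|t-t_0|\le1/\ell$, then $\mathbb E|\langle y,H(t,G)y\rangle|\le Cn/\ell^2$.*

*Proof.* For $u\ne v$, define the residual
$$\rho_{uv}:=\sum_{w\ne u,v}A_{uw}f_{uw}-tf_{vu}.$$
If $uv$ is an edge, then $y_u=f_{uv}+tf_{vu}+\rho_{uv}$. Hence
$$y_u-ty_v=(1-t^2)f_{uv}+\rho_{uv}-t\rho_{vu}.$$
Summing over the neighbors of $u$ gives $(Hy)_u=\sum_vA_{uv}(\rho_{uv}-t\rho_{vu})$. Therefore
$$\langle y,Hy\rangle=\sum_{u\ne v}A_{uv}\rho_{uv}\big((1-t^2)f_{uv}+\rho_{uv}-t\rho_{vu}\big). \tag{4.1}$$

Write $\rho=\alpha+\beta+\omega$, where
$$\alpha_{uv}=\sum_{\gamma_0=u,\ v\notin\gamma}(c_{|\gamma|}-tzc_{|\gamma|+1})Z_\gamma,\qquad \beta_{uv}=\sum_{\gamma_0=u,\ v\in\gamma,\ \gamma_1\ne v}c_{|\gamma|}Z_\gamma,\qquad\omega_{uv}=\sum_{w\ne u,v}p_{uw}f_{uw}.$$
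None of $f_{uv},\alpha_{uv},\beta_{uv},\omega_{uv}$ depends on $A_{uv}$. The coefficients in $\alpha$ have size at most $2\ell^{-3/2}$. By (3.1),
$$\mathbb Ef_{uv}^2\le1,\qquad\mathbb E\alpha_{uv}^2\le C\ell^{-2},\qquad \mathbb E\beta_{uv}^2\le C\ell/n,\qquad\mathbb E\omega_{uv}^2\le C/n .$$
So the terms of (4.1) that are quadratic in $\rho$ have $L^1$ norm at most $Cn/\ell^2$. With $\xi=\alpha+\beta$, it remains to bound
$$\sum A_{uv}f_{uv}\rho_{uv}=\sum A_{uv}f_{uv}\omega_{uv}+\sum p_{uv}f_{uv}\xi_{uv}+\sum\bar A_{uv}f_{uv}\xi_{uv}.$$

**The first sum.** Let $\Omega_u=z\sum_\gamma p_{u\gamma_0}c_{|\gamma|+1}Z_\gamma$. It depends on $u$ only through $\sigma(u)$, and $\|\Omega_u\|_2\le Cn^{-1/2}$. The $x_u$ are orthogonal, so Lemma 4.1 gives $\|\sum_{u\in V_a}y_u\|_2\le C\sqrt n$. Hence $\sum A_{uv}f_{uv}\Omega_u=\sum_u\Omega_uy_u$ has $L^1$ norm at most $C$.

The difference $\Omega_u-\omega_{uv}$ involves only paths that visit $u$ or start at $v$. By (3.1), those avoiding the edge $uv$ contribute at most $C\ell/n^2$ to its second moment. Those using that edge contribute at most $C\ell/n^3$. The first part is independent of $A_{uv}$, so $\mathbb EA_{uv}(\Omega_u-\omega_{uv})^2\le C\ell/n^3$. By Cauchy–Schwarz, the first sum has $L^1$ norm at most $C\sqrt\ell$.

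**The second sum.** Let $F_v=z\sum_{\gamma_0=v}c_{|\gamma|+1}Z_\gamma$. Then $\|F_v\|_2\le1$ and $\|F_v-f_{uv}\|_2\le C\sqrt{\ell/n}$. For fixed $v$ the $\xi_{uv}$ are orthogonal, so $\|\sum_up_{uv}\xi_{uv}\|_2\le C/(\ell\sqrt n)$. The second sum therefore has $L^1$ norm at most $C\sqrt n/\ell+C\sqrt{n/\ell}$.

**The third sum.** Write it as $\sum_e\bar A_e\Psi_e$, where $\Psi_{uv}=f_{uv}\xi_{uv}+f_{vu}\xi_{vu}$. Given $g$, expand $\Psi_e=\sum_S\hat\Psi_e(S)\prod_{e'\in S}\bar A_{e'}$. Only sets with $e\notin S$ and $|S|\le2\ell$ occur.

The coefficient of $\prod_{e'\in T}\bar A_{e'}$ in the third sum is $\sum_{e\in T}\hat\Psi_e(T\setminus e)$. Orthogonality and Cauchy–Schwarz give
$$\mathbb E\Big(\sum_e\bar A_e\Psi_e\Big)^2\le(2\ell+1)\sum_ep_e\mathbb E\Psi_e^2\le\frac{C\ell}n\sum_{u\ne v}\mathbb Ef_{uv}^2(\alpha_{uv}^2+\beta_{uv}^2).$$
Lemma 3.1(1) gives $\sum\mathbb Ef_{uv}^4\le Cn^2$ and $\sum\mathbb E\alpha_{uv}^4\le Cn^2\ell^{-4}$. Thus $\sum\mathbb Ef_{uv}^2\alpha_{uv}^2\le Cn^2\ell^{-2}$. Lemma 3.1(2) gives $\sum\mathbb Ef_{uv}^2\beta_{uv}^2\le Cn\ell\le Cn^2\ell^{-2}$. So the third sum has $L^2$ norm at most $C\sqrt{n/\ell}$.

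All three bounds are at most $Cn/\ell^2$, since $\ell^3\le n$. ∎

Now perform the construction with $k$ independent Gaussian vectors $g^1,\dots,g^k$. This gives vectors $\mathbf x_u,\mathbf y_u\in\mathbb R^k$ at each vertex. Let $Y$ be the $n\times k$ matrix with rows $\mathbf y_u$. The construction is linear in $g$, and $(g^i\pm g^j)/\sqrt2$ is standard Gaussian for $i\ne j$. Polarization therefore gives
$$\mathbb E\|Y^{\mathsf T}H(t,G)Y\|\le Cn/\ell^2\quad\text{for }|t-t_0|\le1/\ell,\qquad\mathbb E\|Y^{\mathsf T}Y\|\le Cn. \tag{4.2}$$

## 5 Planting negative directions

We first check that there are many places to add a favorable edge.

**Lemma 5.1.** *For each $\varrho>0$ there are $c_\varrho,\vartheta>0$ such that the following holds with probability at least $0.9$ whenever $\ell^3\le\vartheta n$. For every $w\in\{\pm e_1,\dots,\pm e_k\}$, every community has at least $c_\varrho n$ vertices with $|\mathbf x_u-w|\le\varrho$.*

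*Proof.* Given $G$, the vector $x$ is centered Gaussian with some covariance $\Sigma$. Lemma 4.1 gives $\mathbb E\Sigma_{uu}\ge c$ and $\sum_u\mathbb E\Sigma_{uu}^2\le Cn$. It also gives
$$\operatorname{Var}\sum_{u\in V_a}\Sigma_{uu}+2\sum_{u,v\in V_a}\mathbb E\Sigma_{uv}^2=\operatorname{Var}\sum_{u\in V_a}x_u^2\le C\vartheta n^2. \tag{5.1}$$
For small $\vartheta$, with probability at least $0.95$, every community therefore has $\sum_{V_a}\Sigma_{uu}\ge cn$ and $\sum_{V_a}\Sigma_{uu}^2\le Cn$. On this event, the Paley–Zygmund and Markov inequalities give $c_1n$ vertices in each community with $c_1\le\Sigma_{uu}\le1/c_1$, for a constant $c_1>0$.

Let $\phi(\mathbf x)=(1-|\mathbf x-w|/\varrho)_+$. On the same event, $\sum_{V_a}\phi(\mathbf x_u)$ has conditional mean at least $2c_\varrho n$, with $c_\varrho>0$ independent of $\vartheta$.

The Gaussian covariance identity gives $|\operatorname{Cov}(\phi(\mathbf x_u),\phi(\mathbf x_v)\mid G)|\le\varrho^{-2}|\Sigma_{uv}|$. By (5.1), the conditional variance of the sum has expectation at most $C\varrho^{-2}\sqrt\vartheta\,n^2$. Decrease $\vartheta$ and apply Chebyshev's inequality. ∎

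*Proof of Theorem 2.1.* We choose a small $\varrho<1/4$, then a small $\kappa>0$, and then a large $\Lambda$. Assume $\ell^3\le\vartheta n$ and $\ell\ge\ell_0$, where $\ell_0$ is such that $|t|\ge(1+\sqrt d)/2$ on the window $|t-t_0|\le1/\ell$. Put $b=\lfloor c_\varrho n/3\rfloor$, and fix communities $a,a'$ with $P_{aa'}>0$.

**Resampling.** Obtain $G^\circ$ by deleting each edge of $G$ independently with probability $\tau=\kappa/\ell$. Let $\mathcal F$ be generated by $G^\circ,g^1,\dots,g^k$. Given $\mathcal F$, the pairs outside $G^\circ$ belong to $G$ independently, with probabilities
$$q_e=\frac{\tau p_e}{1-(1-\tau)p_e}\in[\tau p_e,\tau].$$
The variance of $\mathbb E[A_e\mid\mathcal F]$ is $(1-\tau)(1-q_e)\operatorname{Var}A_e\geq(1-2\tau)\operatorname{Var}A_e$. By orthogonality, $\mathbf x_u^\circ:=\mathbb E[\mathbf x_u\mid\mathcal F]$ satisfies $\mathbb E|\mathbf x_u-\mathbf x_u^\circ|^2\le2k\kappa$.

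For small $\kappa$, there is thus an event $\mathcal G$ of probability at least $0.8$ on which the conclusion of Lemma 5.1 holds, $G$ has at most $Cn$ edges, and
$$\sum_u\big(|\mathbf x_u-\mathbf x^\circ_u|^2+|\mathbf y_u-\mathbf x^\circ_u|^2\big)\le\varrho^2b,\qquad Y^{\mathsf T}Y\preceq CnI,\qquad Y^{\mathsf T}H(t,G)Y\preceq\frac{Cn}{\ell^2}I. \tag{5.2}$$
The last bound holds throughout the window: apply (4.2) at its two endpoints and use convexity in $t$.

**Adding edges.** We seek pairwise disjoint sets $S_i\subset V_a$ and $S_i'\subset V_{a'}$, $i\in[k]$, each of size $b$, such that
$$|\mathbf x_u^\circ-e_i|\le2\varrho\ \text{ on }S_i,\qquad|\mathbf x_v^\circ-\operatorname{sgn}(t_0)e_i|\le2\varrho\ \text{ on }S_i'.$$
They exist on $\mathcal G$, because at most $b$ vertices have $|\mathbf x_u-\mathbf x_u^\circ|>\varrho$. Whenever they exist, choose them in an $\mathcal F$-measurable way.

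Let $J=\Lambda n/\ell^2$. Mark each pair in $\bigcup_iS_i\times S_i'$ independently with probability $J/b^2$, and let $G^+$ be the union of $G$ and the marked pairs. If the sets do not exist, let $G^+=G$. We keep the matrix $Y$ computed from $G$.

A new edge $uv\in S_i\times S_i'$ changes $Y^{\mathsf T}H(t,\cdot)Y$ by
$$\mathbf y_u\mathbf y_u^{\mathsf T}+\mathbf y_v\mathbf y_v^{\mathsf T}-t(\mathbf y_u\mathbf y_v^{\mathsf T}+\mathbf y_v\mathbf y_u^{\mathsf T})=-2(|t|-1)e_ie_i^{\mathsf T}+O(\epsilon_u+\epsilon_v+\epsilon_u^2+\epsilon_v^2).$$
Here $\epsilon_u=|\mathbf y_u-e_i|$ and $\epsilon_v=|\mathbf y_v-\operatorname{sgn}(t_0)e_i|$, and the error is uniform over the window.

Condition on an outcome in $\mathcal G$. By (5.2), the average of $\epsilon^2$ on each of the $2k$ sets is at most $10\varrho^2$. So the sum of the error bounds has expectation at most $C_0\varrho J$, with $C_0$ depending only on $d$ and $k$. It is at most $2C_0\varrho J$ with probability at least $1/2$.

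Each $S_i\times S_i'$ receives a binomial number of new edges with mean at least $J/2$. This number exceeds $J/4$ with probability $1-o(1)$. If $\varrho$ is small, then with overall probability at least $1/3$,
$$Y^{\mathsf T}H(t,G^+)Y\preceq\Big(C-\frac{(\sqrt d-1)\Lambda}8\Big)\frac n{\ell^2}I$$
throughout the window.

Let $\mathcal E$ be the set of graphs with $\lambda_k(H(t,\cdot))<-\ell^{-2}$ throughout the window. For large $\Lambda$ the last display forces $Y$ to have rank $k$. Together with (5.2) and the min–max principle, it gives $\mathbb P(G^+\in\mathcal E)\ge1/3$.

**Change of measure.** Given $\mathcal F$, the laws of $G$ and $G^+$ are product measures. They differ on at most $kb^2$ pairs, where $q_e$ is replaced by $q_e+(1-q_e)J/b^2$. The second moment of the likelihood ratio is therefore at most
$$\Big(1+\frac{J^2n}{b^4\tau P_{aa'}}\Big)^{kb^2}\le\exp(Cn/\ell^3).$$
Cauchy–Schwarz yields $\mathbb P(G\in\mathcal E)\ge\frac19\exp(-Cn/\ell^3)$. Take $\ell=\lfloor\min\{\delta^{-1/2},(\vartheta n)^{1/3}\}\rfloor$. This is at least $\ell_0$ when $\delta_0$ is small and $n$ is large. ∎

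## 6 The resolvent flow

This section is independent of Sections 3–5, and it reuses some of their letters. Its goal is the following bound.

**Proposition 6.1.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that*
$$\limsup_n\mathbb P\big(\lambda_{r_*+1}(H(t_0,G_n))<-C_\varepsilon n^{-2/3}\big)\le\varepsilon.$$

### 6.1 Introducing the flow

Fix $L\ge1$. For time $s\in[0,1]$, put
$$\eta:=Ln^{-1/3},\qquad h=h(s):=\frac1{1+\eta-s}.$$
Thus $h'=h^2$ and $1/2\le h\le n^{1/3}$. Let each ordered pair $(u,v)\in[n]^2$, including those with $u=v$, arrive as an independent Poisson process of rate $p_{uv}/2$. Write $\mathcal S[F]:=\frac12\sum_{u,v}p_{uv}F(u,v)$.

For a positive definite matrix $K$, set
$$R:=K^{-1},\qquad\alpha_u:=R_{uu}-1,\qquad\chi_u:=(R^2)_{uu}.$$
With $\kappa=(\sqrt d-1)/4$, call $(u,v)$ *regular* if $|R_{uv}|\le1+\kappa$ and $|\alpha_u\alpha_v|\le\kappa^2$.

**Definition 6.2.** The flow starts from $K_0=(1+\eta)I$. Between arrivals it solves $K'=z^2\operatorname{diag}(p\alpha)+zp$. When a regular pair $(u,v)$ arrives, we add $UWU^{\mathsf T}$ to $K$, where
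$$U=(e_u\ \ e_v),\qquad W=\frac1{d-1}\begin{pmatrix}1&-t_0\\-t_0&1\end{pmatrix}.$$
Irregular arrivals are ignored.

The jump $UWU^{\mathsf T}$ is the contribution of the edge $uv$ to $H(t_0,\cdot)/(d-1)$. It multiplies $\det K$ by $D_{uv}/(d-1)$, where
$$D_{uv}:=(t_0-R_{uv})^2-\alpha_u\alpha_v\ge8\kappa^2.$$
Since $W$ has only one negative eigenvalue, the jump preserves positive definiteness. By the Woodbury formula, it changes $R$ by
$$\Delta=RUMU^{\mathsf T}R,\qquad M=\frac1{D_{uv}}\begin{pmatrix}\alpha_v&t_0-R_{uv}\\t_0-R_{uv}&\alpha_u\end{pmatrix}.$$
Set $M=0$ for irregular pairs. For all pairs, with $C$ depending only on $d$,
$$\begin{gathered}|M_{12}|\le C,\qquad|M_{11}|\le C|\alpha_v|,\qquad|M_{12}-z|\le C(|R_{uv}|+|\alpha_u\alpha_v|),\\ |M_{12}-z-z^2R_{uv}|\le C(R_{uv}^2+|\alpha_u\alpha_v|),\qquad|M_{11}-z^2\alpha_v|\le C|\alpha_v|(|R_{uv}|+|\alpha_u\alpha_v|).\end{gathered} \tag{6.1}$$
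The bounds for $M_{22}$ are obtained by exchanging $u$ and $v$.

Let $m=100$, let $\nu\ge2m$ be even, and let $B\ge2$. Put $\zeta_u:=\sum_xR_{ux}^\nu$. We write $\langle\cdot\rangle$ for an average over $[n]$. We write $\bar\chi_a,\bar\alpha_a$ for averages over $V_a$, and $\Pi_a$ for the coordinate projection onto $V_a$.

Stop the flow at the first time $\tau$ at which one of the following fails:

- **(a)** $\bar\chi_a<h$ for every $a$;
- **(b)** $\operatorname{Tr}R^3<Bnh^3$;
- **(c)** $\langle\chi^m\rangle<Bh^m$;
- **(d)** $\langle\zeta^2\rangle<2$;
- **(e)** $\sum_u\alpha_u^2<Bn\eta^2$ and $\sum_u\alpha_u^\nu<B$.

Set $\tau=\infty$ if none fails on $[0,1]$. Condition (b) keeps $R$ bounded, so the flow exists and is positive definite through time $\tau\wedge1$. All estimates below refer to times before $\tau$, and all processes are stopped at $\tau\wedge 1$.

From now on, $C$ depends only on $P,\pi$, while $C_\nu$ may also depend on $\nu$. The constants in $\lesssim$ and $O(\cdot)$ may depend on $\nu$ and $B$, **but not on $L$**. We take $n$ large in terms of all these parameters. Define
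$$\Lambda:=n^{1/100},\qquad\theta:=\frac2{\nu-2},\qquad\omega(s):=h^2n^{-1/3}+hn^{-1/10}.$$
Then $\eta\le\Lambda n^{-1/3}$ and $\int_0^1\omega\le1/L+o(1)$.

Conditions (a)–(e) give
$$\|R\|\lesssim n^{1/3}h,\qquad\|R^2\|_{\mathrm F}\lesssim n^{2/3}h^2,\qquad|R_{uv}|\lesssim1,\qquad\zeta_u\lesssim\chi_u\lesssim\Lambda h. \tag{6.2}$$
In particular $\|R\|^2/n\lesssim\omega$. Interpolating between (a) and (d) by Hölder's inequality gives
$$\sum_{u,v}|R_{uv}|^j\le4nh^{1-\theta}\qquad(4\le j\le\nu). \tag{6.3}$$
The purpose of (6.3) is that $\int_0^1h^{1-\theta'}$ stays bounded for every fixed $\theta'>0$.

The *drift* of a process is the density of its compensator, with jumps included. We write $\circ$ for the entrywise product.

**Lemma 6.3.**

1. *The drift of $R$ is $RER$, where $E=z^2p\circ R+E'$ and $\|E'\|\lesssim\eta^2+\Lambda h/n$. Consequently $h\|E\|\lesssim n^{-1/3}\omega$, $\ \|R\|\|E\|\lesssim\omega$ and $|(RER)_{wx}|\lesssim\Lambda n^{-1/3}\omega$.*
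2. *We have $\mathcal S[\Delta^2]=R(z^2\operatorname{diag}(p\chi)+T)R$, where $\|T\|\lesssim\omega$ and $|\operatorname{Tr}\Pi_aRTR|\lesssim n^{2/3}h^2\omega$. Moreover $z^2(p\chi)_u\le\max_a\bar\chi_a<h$.*
3. *For all $w,x$, we have $\mathcal S[\Delta_{wx}^2]\lesssim\Lambda^3hn^{-2/3}$.*

*Proof.* **Proof of (1).** Adding the mean jump to $-RK'R$ gives
$$E=\big(p_{uv}(M_{12}-z)\big)_{u,v}+\operatorname{diag}\Big(\sum_vp_{uv}(M_{11}-z^2\alpha_v)\Big).$$
Apply (6.1). The matrices $(R_{uv}^2/n)$ and $(|\alpha_u\alpha_v|/n)$ have norms $O(\Lambda h/n)$ and $O(\eta^2)$. The second matrix in $E$ has entries $O(\eta\sqrt{\chi_u/n}+\eta^2)$. This bounds $E'$. Finally,
$$p\circ R=\frac1n\sum_{a,b}P_{ab}\Pi_aR\Pi_b \tag{6.4}$$
has norm $O(hn^{-2/3})$. The stated consequences follow from (6.2).

**Proof of (2).** Let $\tilde M=MU^{\mathsf T}R^2UM$. Then $T=T_1+T_2$, where $T_2=(p_{uv}\tilde M_{12})_{u,v}$ and $T_1$ is diagonal, with
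$$(T_1)_{uu}=\sum_vp_{uv}\big(M_{11}^2\chi_u+2M_{11}M_{12}(R^2)_{uv}+(M_{12}^2-z^2)\chi_v\big).$$
Use Cauchy–Schwarz and $(R^4)_{uu}\le\|R\|^2\chi_u$ to obtain
$$|(T_1)_{uu}|\lesssim\eta^2\chi_u+(\eta\|R\|+h)\sqrt{\chi_u/n}+|\alpha_u|\eta h\lesssim\Lambda^2h^{3/2}n^{-1/2}+|\alpha_u|\eta h .$$
Hence $\|T_1\|\lesssim\omega$, and
$$|\operatorname{Tr}\Pi_aRT_1R|\le\sum_u\chi_u|(T_1)_{uu}|\lesssim nh^2\big(\Lambda^2\sqrt{h/n}+\eta^2\big)\lesssim n^{2/3}h^2\omega.$$
Next, $|\tilde M_{12}|\lesssim|\alpha_v|\chi_u+|\alpha_u|\chi_v+|(R^2)_{uv}|$. So $\|T_2\|_{\mathrm F}\lesssim\eta h+h^2n^{-1/3}\lesssim\omega$, and $|\operatorname{Tr}\Pi_aRT_2R|\le\|R^2\|_{\mathrm F}\|T_2\|_{\mathrm F}$ obeys the required bound. By (2.1), $z^2(p\chi)_u$ is a convex combination of the $\bar\chi_a$.

**Proof of (3).** By (6.1),
$$|\Delta_{wx}|\le C\big(|R_{wu}R_{xv}|+|R_{wv}R_{xu}|+|\alpha_vR_{wu}R_{xu}|+|\alpha_uR_{wv}R_{xv}|\big). \tag{6.5}$$
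Thus $\mathcal S[\Delta_{wx}^2]\lesssim\chi_w\chi_x/n+\eta^2\chi_w$, and (6.2) finishes the proof. ∎

### 6.2 Stability of the flow

**Proposition 6.4.** *For every $\varepsilon>0$ there are $\nu,B$ such that, for all large $L$ and then all large $n$, with probability at least $1-\varepsilon$ we have $\tau=\infty$ and no irregular pair arrives.*

*Proof.* For each condition, we bound the probability that it fails at $\tau\le1$. We repeatedly combine Markov's inequality with the following consequence of Dynkin's formula. If $F\ge0$ has drift at most $f_1F+f_2$ for deterministic $f_1,f_2\ge0$, then
$$\mathbb EF(\tau\wedge1)\le e^{\int f_1}\Big(F(0)+\int f_2\Big). \tag{6.6}$$

**Condition (a).** Put $Z=R\Pi_aR^2$. By Hölder's inequality for Schatten norms, the trace norm of $Z$ is at most $\operatorname{Tr}R^3\lesssim nh^3$. The drift of $\operatorname{Tr}\Pi_aR^2$ is $2\operatorname{Tr}EZ+\operatorname{Tr}\Pi_a\mathcal S[\Delta^2]$. By Lemma 6.3, the drift of $\bar\chi_a$ is therefore at most
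$$\bar\chi_a\max_b\bar\chi_b+C_*h^2n^{-1/3}\omega,\qquad C_*\lesssim1.$$
The jump of $\operatorname{Tr}\Pi_aR^2$ is
$$O\big(|Z_{uv}|+|Z_{vu}|+|\alpha_vZ_{uu}|+|\alpha_uZ_{vv}|+\chi_u^2+\chi_v^2\big).$$
Since $|Z_{uu}|\le\|R\|\chi_u$, applying $\mathcal S$ to its square gives $O(nh^6+\Lambda^2nh^4)$.

Let $\mathcal M_a$ be the integral of $h^{-2}$ against the martingale part of $\bar\chi_a$. It follows that $\mathbb E\mathcal M_a(s)^2\lesssim(h(s)+\Lambda^2)/n$. Define
$$\mathcal N_a(s)=\mathcal M_a(s)+C_*n^{-1/3}\int_0^s\omega,\qquad\mathcal N=\max_a|\mathcal N_a|.$$
The integral term is $O(hn^{-2/3}+n^{-2/5})$. With Doob's inequality, we obtain
$$\mathbb E\Big[\sup\mathcal N+\int h\mathcal N\Big]\lesssim\eta L^{-3/2}.$$
Outside an event of probability $O(L^{-3/2})$, the bracket is at most $\eta/50$. Assume that this holds.

Let $\psi_a=(h-\bar\chi_a)/h^2$, so that $\psi_a(0)=\eta$ and $0<h\psi_a\le1$. The process $\psi_a+\mathcal N_a$ is absolutely continuous. Writing $x_a=\bar\chi_a/h$, its derivative is at least
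$$-1+2x_a-x_a\max_bx_b\ge-h^2\psi_a^2-h\big(\psi_a-\min_b\psi_b\big).$$
Let $\psi=\min_a(\psi_a+\mathcal N_a)$. At a minimizing index we have $|\psi_a-\psi|\le\mathcal N$ and $\psi_a-\min_b\psi_b\le2\mathcal N$. Since $h\mathcal N\le1$, we get $\psi'\ge-h^2\psi^2-5h\mathcal N$ almost everywhere.

On an interval where $0\le\psi\le\eta/2$, the function $\psi$ can thus decrease by at most $\eta/4+\eta/10$. So $\psi$ never reaches $\eta/8$, and every $\psi_a$ is positive through time $\tau\wedge1$. Condition (a) fails with probability $O(L^{-3/2})$.

**Condition (b).** The drift of $\operatorname{Tr}R^3$ is
$$3\operatorname{Tr}R^4E+3\operatorname{Tr}R\,\mathcal S[\Delta^2]+\mathcal S[\operatorname{Tr}\Delta^3]\le(3h+O(\omega))\operatorname{Tr}R^3+\mathcal S[\|\Delta\|_{\mathrm F}^3].$$
We have $\|\Delta\|_{\mathrm F}\le C(\sqrt{\chi_u\chi_v}+|\alpha_v|\chi_u+|\alpha_u|\chi_v)$. So the last term is at most $CB^{3/m}nh^3+O(n\eta^2h^3)$. Hence $\operatorname{Tr}R^3/(nh^3)$ starts at $1$ and has drift at most $CB^{3/m}+O(\omega)$. Condition (b) fails with probability at most $CB^{3/m-1}+O(1/L)$.

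**Condition (c).** Let $Y_w=\chi_w/h$. By Lemma 6.3, its drift is at most $O(\omega)Y_w$. Its jump is $J_w=(2(R\Delta)_{ww}+|\Delta e_w|^2)/h$. We can bound $|J_w|$ by
$$CR_{wu}^2Y_v+O\big(|R_{wu}(R^2)_{wv}|/h\big)+O\big(|\alpha_vR_{wu}|(Y_w+Y_u)\big) \tag{6.7}$$
plus the same expression with $u$ and $v$ exchanged. By Taylor's formula, the drift of $\sum_wY_w^m$ is at most
$$O(\omega)\sum_wY_w^m+C\sum_{i\in\{2,m\}}\sum_wY_w^{m-i}\mathcal S[|J_w|^i].$$
We treat the three terms of (6.7) in reverse order. The third contributes $O(\eta^2\Lambda h)\sum_w Y_w^m$. Since $|(R^2)_{wv}|\le h(Y_w+Y_v)$, the second contributes at most
$$O\Big(\frac1{nh}\Big)\sum_{w,v}(R^2)_{wv}^2(Y_w+Y_v)^{m-1}\lesssim\frac{\|R\|^2}n\sum_wY_w^m.$$
Both are $O(\omega)\sum_wY_w^m$.

For $i=m$, the first term contributes at most $Ch^{1-\theta}\sum_w Y_w^m$, by (6.3). For $i=2$, it contributes at most $C\langle Y^2\rangle\sum_{w,u}Y_w^{m-2}R_{wu}^4$. Since $\langle Y\rangle\le1$, we have $\langle Y^2\rangle\le\langle Y^m\rangle^{1/(m-1)}$. Hölder's inequality with weights $R_{wu}^2$, followed by (6.3), gives
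$$\sum_{w,u}Y_w^{m-2}R_{wu}^4\le\big(nh\langle Y^m\rangle\big)^{\frac{m-2}{m-1}}\big(4nh^{1-\theta}\big)^{\frac1{m-1}}.$$
Thus the drift of $\langle Y^m\rangle$ is at most $(Ch^{1-\theta/(m-1)}+O(\omega))\langle Y^m\rangle$. By (6.6), condition (c) fails with probability at most $C_\nu e^{O(1/L)}/B$.

**Condition (d).** For a given $w$, define
$$\mathfrak a=\sum_xR_{wx}^{\nu-1}\Delta_{wx},\qquad\mathfrak b=\sum_xR_{wx}^{\nu-2}\Delta_{wx}^2,\qquad\mathfrak c=\sum_x\Delta_{wx}^\nu .$$
By the binomial theorem and Young's inequality, the jump of $\zeta_w$ differs from $\nu\mathfrak a$ by at most $2\mathfrak c+C_\nu\mathfrak b$.

Hölder's inequality gives $\mathfrak a^2\le\zeta_w\mathfrak b$ and $\mathfrak b\le\zeta_w^{1-2/\nu}\mathfrak c^{2/\nu}$. By the second bound, for any $\epsilon>0$ we have either $\mathfrak b\le\epsilon\mathfrak c$ or $\mathfrak b\le C_{\nu,\epsilon}\zeta_w$. It follows that the jump of $\zeta_w^2$ is at most
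$$2\nu\zeta_w\mathfrak a+C_\nu\zeta_w\mathfrak b+C(\zeta_w\mathfrak c+\mathfrak c^2). \tag{6.8}$$

The linear term combines with the motion between arrivals to give $2\nu\zeta_w\sum_xR_{wx}^{\nu-1}(RER)_{wx}$. By Cauchy–Schwarz and (6.2),
$$\sum_x\big(|R_{wx}|^{\nu-1}+R_{wx}^{\nu-2}\big)\lesssim\sqrt{\chi_w\zeta_w}. \tag{6.9}$$
So Lemma 6.3 bounds the contribution of the first two terms of (6.8) to the drift of $\langle\zeta^2\rangle$ by $O(\Lambda^2n^{-1/6}\omega+\Lambda^4h^2n^{-2/3})$. This has integral $o(1)$.

For the last term, the triangle inequality in $\ell^\nu$ and (6.1) give
$$\mathfrak c^{1/\nu}\le|z|\max\big\{|R_{wu}|\zeta_v^{1/\nu},|R_{wv}|\zeta_u^{1/\nu}\big\}+O\big((\Lambda h\,\mathfrak d)^{1/\nu}\big),$$
where
$$\mathfrak d=R_{wu}^2R_{wv}^{\nu-2}+(\alpha_u^\nu+\alpha_v^\nu+R_{uv}^\nu)(R_{wu}^\nu+R_{wv}^\nu)\lesssim1.$$
The first summand of $\mathfrak d$ accounts for the smaller of the two entries in the maximum. Since $|z|<1$, we obtain
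$$\mathfrak c\le|z|^{\nu/2}(R_{wu}^\nu\zeta_v+R_{wv}^\nu\zeta_u)+O(\Lambda h\,\mathfrak d).$$
By (6.9), (d) and (e), we have $\sum_w\mathcal S[\mathfrak d]\lesssim(\Lambda h)^{3/2}$. Using (d) and $\sum_uR_{wu}^{2\nu}\le\zeta_w^2$, we conclude that
$$\frac1n\sum_w\mathcal S[\zeta_w\mathfrak c+\mathfrak c^2]\le C|z|^{\nu/2}+O\big((\Lambda h)^{7/2}/n\big).$$
The error again has integral $o(1)$. Hence $\mathbb E\langle\zeta^2\rangle\le1+C|z|^{\nu/2}+o(1)$ at time $\tau\wedge1$.

At that time we also have $\langle\zeta^2\rangle\ge(\operatorname{Tr}R/n)^{2\nu}\ge1-o(1)$. Indeed, (e) holds beforehand, and one jump changes $\operatorname{Tr}R$ by $O(\Lambda h)$. So (d) fails with probability at most $C|z|^{\nu/2}+o(1)$.

**Condition (e).** Let $F_j=\sum_w\alpha_w^j$. By (6.5) and (6.3), the drift of $F_2$ is at most
$$2\|E\|\sum_w|\alpha_w|\chi_w+C\langle\chi^2\rangle+Ch^{1-\theta}F_2\le Ch^{1-\theta}F_2+O(n\eta^2\omega).$$
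By Taylor's formula and Lemma 6.3, the drift of $F_\nu$ is at most
$$O(\Lambda n^{-1/3}\omega)\sum_w|\alpha_w|^{\nu-1}+O(\Lambda^3hn^{-2/3})\sum_w\alpha_w^{\nu-2}+C_\nu\sum_w\mathcal S[\Delta_{ww}^\nu].$$
By Cauchy–Schwarz and (e), the first two sums are $O(\Lambda n^{1/6})$. The first two terms therefore have integral $o(1)$. By (6.5), the third is at most $C_\nu\langle\zeta^2\rangle(1+F_\nu)$.

Since $F_2(0)\le n\eta^2$ and $F_\nu(0)=o(1)$, (6.6) shows that (e) fails with probability at most $C_\nu/B+O(1/L)$.

**Irregular pairs.** By (e), only $O(1)$ pairs have $|\alpha_u\alpha_v|>\kappa^2$. If $|R_{uv}|>1+\kappa$, then positivity of $R$ forces $\alpha_u>\kappa$ or $\alpha_v>\kappa$. There are $O(1)$ such vertices, and by (6.2) each has $O(\Lambda h)$ such partners. So an irregular pair arrives by time $\tau\wedge 1$ with probability $o(1)$.

Finally, choose $\nu$ large, then $B$ large, and then $L$ large. ∎

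### 6.3 The end of the flow

*Proof of Proposition 6.1.* The arrivals form a simple graph $G$ with probability bounded below. Conditioned on this event, the edges are independent with probabilities $p_e/(1+p_e)$. This law has $\chi^2$-divergence $O(\sum_e p_e^3)=o(1)$ from the law of $G_n$. It is therefore enough to prove the bound for $G$, outside an event of arbitrarily small unconditional probability.

If $G$ is simple and the event in Proposition 6.4 holds, then
$$K_1=\frac{H(t_0,G)}{d-1}+zp+\operatorname{diag}(\delta_u)\succ0,\qquad\delta_u=\eta+z^2\int_0^1(p\alpha)_u\,ds. \tag{6.10}$$

**The remaining shift.** We have $\alpha_u(0)=-\eta/(1+\eta)$, so (2.1) gives
$$\delta_u\le\eta^2+\max_a\Big|\int_0^1(1-s)\,d\bar\alpha_a(s)\Big|.$$
By Lemma 6.3(1), (6.4) and Hölder's inequality for Schatten norms, the drift of $\bar\alpha_a$ is
$$O\big(\operatorname{Tr}R^3/n^2+h\|E'\|\big)=O\big(h^3/n+h\eta^2+\Lambda h^2/n\big).$$
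Since $1-s\le1/h$, it contributes $O(\eta^2)$ to the integral.

The jumps of $n\bar\alpha_a$ are $O(|(R\Pi_aR)_{uv}|+|\alpha_v|\chi_u+|\alpha_u|\chi_v)$. So the martingale part of $\bar\alpha_a$ has variance rate $O(h^4n^{-5/3}+\eta^2h^2/n)$. Its contribution to the integral has second moment $O(n^{-4/3})$. Hence $\max_u\delta_u\le C'n^{-2/3}$ outside an event of arbitrarily small probability, for a sufficiently large constant $C'$.

**The planted directions.** Fix a deterministic unit vector $\varphi$, and put $\xi=\varphi^{\mathsf T}R\varphi$ and $w=R\varphi$. Then $|w|^2\le\|R\|\xi$ and $w_u^2\le R_{uu}\xi$. The drift of $\xi$ is thus $O(\omega\xi)$, and
$$\mathcal S[(\varphi^{\mathsf T}\Delta\varphi)^2]\lesssim|w|^4/n+\eta^2\sum_uw_u^4\lesssim\omega\xi^2 .$$
Stop also when $\xi$ reaches $2$. Doob's inequality gives $\mathbb E\sup|\xi-1|\lesssim L^{-1/2}$.

Choose $\beta>0$ so small that $z\mu_i<1/(1+\beta)$ whenever $z\mu_i<1$. Apply the last estimate to the columns of $\Phi$ and to their normalized sums and differences. For large $L$, we obtain $\Phi^{\mathsf T}K_1^{-1}\Phi\preceq(1+\beta)I$ outside an event of arbitrarily small probability. Equivalently, $K_1\succeq\Phi\Phi^{\mathsf T}/(1+\beta)$. By (6.10),
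$$\frac{H(t_0,G)}{d-1}+C'n^{-2/3}I\succeq\Phi\operatorname{diag}\Big(\frac1{1+\beta}-z\mu_i\Big)\Phi^{\mathsf T}.$$
The right side has exactly $r_*$ negative eigenvalues, which proves the proposition. ∎

## 7 The sharp cutoff

*Proof of Theorem 2.2.* Proposition 6.1 controls the lower tail of $n^{2/3}\lambda_k$. For the upper tail, fix a small $\vartheta>0$ and use the matrix $Y$ from Section 4 with $\ell=\lfloor(\vartheta n)^{1/3}\rfloor$.

By Lemma 4.1 and polarization, $\sum_u\mathbf x_u\mathbf x_u^{\mathsf T}$ differs from $(\mathbb E|x|^2)I\succeq cnI$ by a matrix whose norm has second moment at most $C\vartheta n^2$. Also $\mathbb E\sum_u|\mathbf y_u-\mathbf x_u|^2\le C$. Together with (4.2), this shows that with probability at least $1-C\vartheta-o(1)$,
$$Y^{\mathsf T}Y\succeq\frac{cn}2I,\qquad\|Y^{\mathsf T}H(t_0,G_n)Y\|\le\frac n{\vartheta\ell^2}.$$
On this event, the min–max principle gives $\lambda_k\le C\vartheta^{-5/3}n^{-2/3}$. ∎

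*Proof of Corollary 2.3.* Suppose that $n^{2/3}\varepsilon_n$ is bounded along a subsequence. Apply Theorem 2.1 with $k=r_0+1$ and $\delta=\varepsilon_n$. It shows that $\mathbb P(N_{\varepsilon_n}>r_0)$ is bounded away from zero along that subsequence.

Conversely, suppose that $n^{2/3}\varepsilon_n\to\infty$. If $t_0$ is not an eigenvalue of $Q$, then $r_*=r_0$. Proposition 6.1 then gives $N_{\varepsilon_n}\le r_0$ with probability tending to one. Since $\varepsilon_n\to0$, the reverse inequality follows from (2.2). ∎
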